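# Truncated nested dissection method for convex minimizations with tridiagonal or tree-structured Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** The truncated regularized Newton method of Li and Li (Comput. Optim. Appl. 43:119–131, 2009) needs few outer iterations, but its number of inner iterations can grow linearly with the dimension $n$, even when the Hessian is tridiagonal. We show that this growth can be avoided. We give a randomized method that uses only gradient values. It applies to every continuously differentiable convex function on a box whose variables interact along a known path or forest. If the gradient bound, the size of the box and the inverse of the expected error are polynomial in $n$, the method needs $n^{o(1)}$ gradient evaluations and $n^{1+o(1)}$ real arithmetic operations. Neither nonsingularity nor an error bound is assumed. For tridiagonal problems with a Lipschitz gradient and a global error bound, $\kappa^{o(1)}$ evaluations halve the expected error in every dimension, where $\kappa$ is the ratio of the two constants. General band matrices are not covered.

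**Keywords** Convex minimization · Singular solution · Sparse Hessian · Nested dissection · Gradient complexity

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subset R^n$ is a closed box. This includes unconstrained problems for which a box containing a solution is known. We write $g$ for the gradient of $f$ and $f^*$ for the optimal value.

**Assumption A**

(i) The function $f$ is convex and continuously differentiable. The sides of $\Omega$ have length at most $R$, and $\|g(x)\|_\infty\le L$ on $\Omega$ for a known $L$.

(ii) There is a known family $\mathcal I$ of index sets, called *elements*, each of size at most $b$, such that
$$f(x)=\sum_{I\in\mathcal I}f_I(x_I).$$
The *incidence graph*, which joins each element to its variables, has no cycle.

(iii) The only further information on $f$ comes from evaluating $g$ at points of $\Omega$.

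The terms $f_I$ are not assumed convex and cannot be evaluated separately. For a twice continuously differentiable $f$, condition (ii) concerns only the zero pattern of the Hessian $G$. Indeed, suppose that $P,\{v\},Q$ partition the indices and $G_{ij}\equiv0$ on $P\times Q$. Then for any fixed $\bar x\in\Omega$,
$$f(x)=f(x_P,x_v,\bar x_Q)+f(\bar x_P,x_v,x_Q)-f(\bar x_P,x_v,\bar x_Q).$$
Repeated splitting shows that (ii) holds whenever each biconnected component of the graph of $G$ has at most $b$ vertices. In particular, it holds with $b=2$ if $G$ is tridiagonal or its graph is a forest.

The regularized Newton method [12] converges quadratically to singular solutions under a local error bound. Li and Li [13] solved its linear systems by truncated conjugate gradients in order to handle large problems. Later work has given global rates [14] and local rates under weaker assumptions [11]. These rates count outer iterations, which may be a small part of the cost. On the first test problem of [13], which is tridiagonal, three outer iterations suffice from the initial point $x_i=1/i$. Yet the reported gradient count is 295 for $n=100$, 2995 for $n=1000$ and 26060 for $n=20000$. A tridiagonal linear system can be solved in $O(n)$ operations. We ask whether a nonlinear, possibly singular convex problem with the same pattern is almost as cheap.

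The published results that we know do not answer this question.

- Methods that remain in the Krylov space need order $n$ steps on some tridiagonal quadratics [17].
- Cutting plane methods need order $n$ gradients, times a logarithm of the accuracy [9]. Without structure, order $n$ is necessary [16].
- Mokhtari and Patitucci [15] use a known Hessian pattern to obtain gradient bounds that are polynomial in the inverse accuracy. They remark that they know no localization method that exploits Hessian sparsity.
- Partially separable methods [6] evaluate the terms one by one. For convex terms, Dong et al. [3] need a nearly linear number of such evaluations and polynomial additional work. Dong, Lee and Ye [4] obtain nearly linear time for bounded treewidth when barriers for convex terms are supplied. Fast methods also exist for special objectives, such as total variation on trees [10].

The methods in the last group do not apply under Assumption A. An arbitrary function of a shared variable can be moved from one term to its neighbor without changing $g$, so the gradient does not identify convex terms.

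Our main result is Theorem 3.5. Let $0<\varepsilon\le LR$ and $\Lambda=\log_2(2nLR/\varepsilon)$. Under Assumption A, a point with expected error at most $\varepsilon$ can be found with
$$b^3\Lambda^{17}\exp\Big(O\big(\sqrt{\log n\,\log\Lambda}\,\big)\Big)$$
gradient evaluations. For fixed $b$ and polynomially bounded $LR/\varepsilon$, this is $n^{o(1)}$, and the remaining work is $n^{1+o(1)}$. For tridiagonal problems with a Lipschitz gradient and a global error bound, Theorem 3.6 replaces the factor $\sqrt\kappa$ of conjugate gradient and accelerated methods by $\kappa^{o(1)}$, independently of $n$.

We use several known devices: nested dissection [5], convex hulls of subproblem solutions [2], simultaneous probing of unrelated variables [1], geometric grids for value functions [7], and random shifting [8]. What is new is the proof that polylogarithmically many boundary values per subproblem suffice, however many subproblems there are. As a result, the cost of coordinating the subproblems is added to their cost instead of multiplying it.

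Section 2 states the method and bounds its cost. Section 3 proves convergence and the complexity theorems. Section 4 returns to the test problems of [13] and lists the limitations.

## 2 The algorithm

Until Theorem 3.5 we scale the problem so that $L=R=1$. Then $0\le f-f^*\le n$ on $\Omega$. Fixing some of the variables preserves this normalization and Assumption A. We write $\Omega_J$ for the projection of $\Omega$ on the variables in $J$. Absolute constants are denoted by $C$. Arithmetic is exact, and elementary functions and uniform random numbers have unit cost.

Fix an integer $B\ge2$. We first dissect the problem.

**Lemma 2.1** *Let the incidence graph be a tree with at most $B^\ell$ variables, $\ell\ge1$, rooted at a variable. One can find a set $S$ of at most $2bB$ variables and a partition of the other variables into at most $2|S|$ nonempty pieces with the following properties.*

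(i) *Each piece $J$ has an upper variable $a(J)\in S$ and at most one lower variable $c(J)\in S$. Elements meeting $J$ contain no other variable outside $J$.*

(ii) *The variable $c(J)$ is a descendant of $a(J)$, and all variables strictly between them lie in $J$. Distinct pieces have distinct lower variables.*

(iii) *After $S$ is fixed, every connected component has at most $B^{\ell-1}$ variables.*

*Proof* Work from the leaves to the root. Mark a node if the unmarked subtree hanging from it, including the node itself, has more than $B^{\ell-1}$ variables. Also mark the root. This gives at most $B$ marks. Adding all their lowest common ancestors gives fewer than $2B$. Finally, mark all variables of marked elements. Adding a parent or child of a marked node keeps the marked set closed under lowest common ancestors. Let $S$ be the set of marked variables.

Each component of the unmarked nodes has one marked neighbor above it. It has at most one below it, since the lowest common ancestor of two would lie in the component. These neighbors are variables. Ignore the components without variables, and merge those that have the same upper neighbor and no lower neighbor. The resulting sets of variables are the pieces. □

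Small problems are solved by the ellipsoid method [16]. Since function values are unavailable, we need one extra step to select the output.

**Lemma 2.2** *Let $Z\subset R^D$ be a product of sets of the form $\{\lambda\ge0:\sum_i\lambda_i\le1\}$. Let $\Phi$ be convex on $Z$ and $V$-Lipschitz in the $1$-norm, with $V\ge1$. Suppose that the $t$-th query, at $y_t\in Z$, returns $p_t$ with*
$$\Phi(y)\ge\Phi(y_t)+p_t^T(y-y_t)-\gamma_t\quad\forall y\in Z,$$
*where $\gamma_t\ge0$. For $0<\delta\le1$, a deterministic procedure finds a point with error at most $\delta+\sum_t\gamma_t$. It uses $O(D^2\log^2(2DV/\delta))$ steps, each with at most one query and $O(D^2)$ operations.*

*Proof* Let $y^*$ be a minimizer and $Z'=y^*+\frac{\delta}{2DV}(Z-y^*)$. Every point of $Z'$ has error at most $\delta/2$. Run the ellipsoid method from the ball of radius $\sqrt D$ about the origin, cutting with $p_t$ at feasible centers. Since $Z$ contains a cube of side $1/D$, some point of $Z'$ is cut off within $T=O(D^2\log(2DV/\delta))$ steps, unless some $p_t$ vanishes. In both cases one feasible center $y_t$ has error at most $\delta/2+\gamma_t$.

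Now go through the feasible centers while keeping a current point. Bisect the segment from the current point to the next center, always retaining a half on which the returned linear function does not exceed its value at the midpoint. A query increases the minimum over the retained segment by at most its $\gamma_t$. After $O(\log(2TDV/\delta))$ bisections, any remaining point is within $\delta/(2T)$ of that minimum. Take it as the new current point. Summing the errors proves the claim. □

Write $x=(y,w)$, where $y=x_S$ and $w=(w_J)_J$ collects the pieces. By Lemma 2.1,
$$f(y,w)=f_0(y)+\sum_Jf_J(y,w_J),$$
where $f_J$ depends on $y$ only through $y_{a(J)}$ and $y_{c(J)}$. We call these coordinates the *boundary values* of $J$. For each piece the method keeps a polytope $W_J\subset\Omega_J$, given by its generating points. The *restricted problem* is

$$\min\{f(y,w):\ y\in\Omega_S,\ w_J\in W_J\text{ for all }J\}. \tag{2.1}$$

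We use the weights of the generating points as unknowns, so that Lemma 2.2 applies with $\gamma_t=0$.

The method below is defined for problems whose connected components have at most $B^\ell$ variables. The components are treated independently, so we state it for one component.

**Algorithm (Truncated Nested Dissection (TND) Method)**

The input is $\ell\ge0$ and $\tau\in(0,1]$. If $\ell=0$, apply Lemma 2.2 with accuracy $\tau$ and stop.

**Initialization** Compute the partition of Lemma 2.1. Put
$$\delta=\frac\tau9,\qquad M=\lceil\log_2(1/\delta)\rceil,\qquad\theta=1-\frac1{8M},\qquad\Sigma=\{0\}\cup\{\pm2^{-i}:0\le i\le M\}.$$
Choose $z\in\Omega$ and let $k=0$.

**Step 0** Let $W_J=\{z_J\}$ for all $J$, and let $j=0$.

**Step 1** Draw $\xi$ uniformly from $[0,1)$ and put
$$\mathcal R=\{0\}\cup\{\pm\theta^{i+\xi}:\ i=0,1,\dots,\ \theta^i\ge\delta/2\}.$$
Form a new list of boundary values for each piece $J$ as follows, writing $a=a(J)$ and $c=c(J)$. For each $\rho\in\mathcal R$, let $r$ be the projection of $z_a+\rho$ on $\Omega_a$.

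If $J$ has no lower variable, list $r$.

Otherwise, let $t_{-1}$ and $t_1$ be the left and right endpoints of $\Omega_c$. For every other $\sigma\in\Sigma$, minimize $f(y,w)-\sigma y_c$ to accuracy $\delta$ over the feasible points of (2.1) with $y_a=r$. Let $t_\sigma$ be the resulting value of $y_c$. Let $\mathcal N$ consist of the projections on $\Omega_c$ of the points

$$t_\sigma,\qquad t_\sigma\pm\delta(33/32)^i\qquad(\sigma\in\Sigma,\ i=0,1,\dots). \tag{2.2}$$

List all pairs $(r,t)$ with $t\in\mathcal N$.

**Step 2** For every piece $J$ and every entry of its list, fix those boundary values and minimize over $w_J\in\Omega_J$ by TND$(\ell-1,\delta)$, with fresh random numbers. Add the results to the generating points of $W_J$. Set $j:=j+1$. If $j<M$, go to Step 1.

**Step 3** Solve (2.1) to accuracy $\delta$ and let $z$ be the result. Set $k:=k+1$. If $k<M$, go to Step 0. Otherwise return $z$.

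Exact nested dissection would eliminate each piece for all boundary values. Steps 1 and 2 truncate this elimination to a short list. The following lemma bounds the cost.

**Lemma 2.3** *Let $n\ge2$, $b\le n$, $B\le n$ and $\tau\le1/n$. Put $\Lambda=\log_2(2/\tau)$ and let $1\le h\le\Lambda$. Then TND$(h,\tau)$ uses at most $(bB)^3(C\Lambda)^{6h+11}$ evaluations of $g$ and at most $n(bB)^5(C\Lambda)^{6h+21}$ other operations.*

*Proof* Throughout the recursion $M=O(\Lambda)$. The sets $\mathcal R$ and $\mathcal N$ have $O(M^2)$ points each. Hence each list has $O(M^4)$ entries, and each restricted problem has dimension at most $D=CbB\Lambda^5$. One call solves $O(bB\Lambda^5)$ restricted problems per component. By Lemma 2.2 with $V=n+1$, these need $O((bB)^3\Lambda^{17})$ evaluations. Different components do not interact, so a single evaluation of $g$ serves all of them.

The calls in Step 2 can also share evaluations. Give each variable in $S$ the parity of the number of its ancestors in $S$. Divide the pieces into two classes by the parity of their upper variables. By Lemma 2.1(ii), the lower variables of one class are distinct, and none of them is an upper variable of that class. For a fixed $\rho$, pieces with the same upper variable assign it the same value. We can therefore impose one list entry for every piece of a class at the same time. The partial derivatives within a piece depend only on that piece and its boundary values, so these recursive calls run together.

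There are $O(M^4)$ such batches in each of the $M^2$ executions of Step 2. The number $N_\ell$ of evaluations thus satisfies
$$N_\ell\le C\Lambda^6N_{\ell-1}+C(bB)^3\Lambda^{17},\qquad N_0\le C\Lambda^2.$$
This gives the first bound. The same count holds if every step of Lemma 2.2 is charged as an evaluation. In such a step, a subproblem with $n'$ variables uses $O(n'D^2)$ operations, including the change to weight variables. Simultaneous subproblems have disjoint variables, and the partitions take linear time. This gives the second bound. □

## 3 Convergence of the TND method

Consider one component at a level $\ell\ge1$. Define
$$F(y)=\min_{w}f(y,w),\qquad \tilde F(y)=\min_{w_J\in W_J}f(y,w),$$
where the first minimum is over the whole box. Both functions are convex. Define the *excess* of a piece and its least value on $W_J$ by
$$E_J(y,w_J)=f_J(y,w_J)-\min_{v\in\Omega_J}f_J(y,v),\qquad e_J(y)=\min_{w_J\in W_J}E_J(y,w_J).$$
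They are nonnegative and depend on $y$ only through the boundary values of $J$. Moreover,

$$f(y,w)=F(y)+\sum_JE_J(y,w_J),\qquad\tilde F(y)=F(y)+\sum_Je_J(y). \tag{3.1}$$

The first lemma shows that the grid (2.2), built for one convex function, interpolates every convex function below it with a small relative error.

**Lemma 3.1** *Let $\psi\le\phi$ be convex $1$-Lipschitz functions on an interval $[t_{-1},t_1]$ of length at most one. Suppose that for all $\sigma\in\Sigma$ and all $t$,*

$$\phi(t_\sigma)-\sigma t_\sigma\le\phi(t)-\sigma t+\delta. \tag{3.2}$$

*Let $\mathcal N$ be given by (2.2). Then every $t$ in the interval is a convex combination $pt^-+(1-p)t^+$ of points of $\mathcal N$ such that*
$$p\psi(t^-)+(1-p)\psi(t^+)-\psi(t)\le\frac1{32}\Big(\phi(t)-\min\phi+2\big(\phi(t)-\psi(t)\big)\Big)+\delta .$$

*Proof* Let $d=\min_\sigma|t-t_\sigma|$. If $d\le\delta$, then $t$ lies between two points of $\mathcal N$ within distance $\delta$ of it, and the Lipschitz property gives the claim.

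Let $d>\delta$. Then $t$ lies between points $t^\pm\in\mathcal N$ with $|t^\pm-t|\le d/32$, and $t\pm d$ belong to the interval. Write $\Delta\psi=\psi(t+d)+\psi(t-d)-2\psi(t)$, and define $\Delta\phi$ likewise. Subtracting a supporting line of $\psi$ at $t$ and using convexity, we get
$$p\psi(t^-)+(1-p)\psi(t^+)-\psi(t)\le\tfrac1{32}\Delta\psi\le\tfrac1{32}\big(\Delta\phi+2(\phi(t)-\psi(t))\big).$$

Since $t_{-1}<t<t_1$, there are consecutive members $\sigma<\sigma'$ of $\Sigma$ with $t_\sigma<t<t_{\sigma'}$. Convexity and (3.2) give
$$\frac{\phi(t)-\phi(t-d)}d\ge\frac{\phi(t)-\phi(t_\sigma)}{t-t_\sigma}\ge\sigma-\frac\delta d,\qquad
\frac{\phi(t+d)-\phi(t)}d\le\frac{\phi(t_{\sigma'})-\phi(t)}{t_{\sigma'}-t}\le\sigma'+\frac\delta d .$$
Hence $\Delta\phi\le(\sigma'-\sigma)d+2\delta$. If $\sigma>0$, then $\sigma'=2\sigma$, and (3.2) yields
$$(\sigma'-\sigma)d\le\sigma(t-t_\sigma)\le\phi(t)-\min\phi+\delta .$$
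The case $\sigma'<0$ is symmetric. In the remaining case $(\sigma'-\sigma)d\le2^{-M}\le\delta$. Thus $\Delta\phi\le\phi(t)-\min\phi+3\delta$ in all cases, which proves the lemma. □

For a piece with upper variable $a$ and lower variable $c$, put
$$\phi_J(r,t)=\min\{\tilde F(y):y_a=r,\ y_c=t\},\qquad A_J(y)=\phi_J(y_a,y_c)-\min_t\phi_J(y_a,t).$$
For the other pieces put $A_J=0$. The next lemma bounds the sum of these quantities with no factor depending on the number of pieces.

**Lemma 3.2** *For all $y\in\Omega_S$,*
$$\sum_J\big(A_J(y)+2e_J(y)\big)\le3\big(\tilde F(y)-f^*\big).$$

*Proof* By (3.1), $\sum_Je_J(y)\le\tilde F(y)-f^*$. It remains to prove the same bound for $\sum_JA_J(y)$. We use the telescoping argument of dynamic programming.

Let $Q_J(r,t)$ be the least value of $f_J$ plus all terms below $c$, over the feasible points of (2.1) with $y_a=r$ and $y_c=t$. These terms share only the variable $a$ with the other terms. So $\phi_J(r,t)-Q_J(r,t)$ depends only on $r$, and
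$$A_J(y)=Q_J(y_a,y_c)-\min_tQ_J(y_a,t).$$

Start from $y$, and visit the pieces that have a lower variable in order of nonincreasing depth of that variable. At the piece $J$, minimize $\tilde F$ first over the variables of $S$ strictly below $c$, and then over those variables together with $c$. No earlier visit has changed $y_a$ or $y_c$. The first minimization does not increase $\tilde F$, and the second lowers it by exactly $A_J(y)$. The final value is at least $f^*$. □

Lemma 3.1 deals with the lower variable of a piece. To put the upper variable on the list, we shrink a solution of (1.1) slightly toward $z$. Different pieces need different shrinking factors. The random shift $\xi$ gives all these factors the same distribution, and the next proof shows that this is enough.

**Lemma 3.3** *Suppose that the component has $n$ variables and that each call in Step 2 on a piece $J$ has expected excess at most $\delta|J|$. Let $z^+$ be obtained from $z$ by Steps 0–3. Then*
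$$\mathbb E f(z^+)-f^*\le\tfrac14\big(f(z)-f^*\big)+6\delta n .$$

*Proof* Translate so that $z=0$ and $f^*=0$, and put $\Gamma=f(0)$. Take the $S$-part of a solution, replace its entries of modulus less than $\delta$ by zero, and call the result $y^\circ$. Then $F(y^\circ)\le\delta n$, and so

$$F(sy^\circ)\le(1-s)\Gamma+\delta n\qquad(0\le s\le1). \tag{3.3}$$

Let $\tilde F_j$ be the function $\tilde F$ after $j$ executions of Step 2. Fix $j<M$, condition on these executions, and put $u=\theta^jy^\circ$. The quantities $A_J$, $e_J$ and $\phi_J$ below refer to $\tilde F_j$. Note that $\theta^M\ge7/8$.

*The upper variable.* Consider a piece $J$. If $u_a\ne0$, write $|u_a|=\theta^s$ with $s\ge0$, and put
$$i=\lceil s-\xi\rceil,\qquad\lambda_J=\theta^{\,i+\xi-s}.$$
Then $i\ge0$ and $\theta^i\ge\theta^{i+\xi}=\lambda_J|u_a|\ge\theta^M\delta>\delta/2$. If $u_a=0$, put $\lambda_J=\theta^\xi$. In both cases $\lambda_Ju_a\in\mathcal R\cap\Omega_a$. Also, $\lambda_J$ has the same distribution on $(\theta,1]$ as $\theta^\xi$, and it determines $\xi$.

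*The lower variable.* We claim that there is a random point $\bar w_J$ in the updated set $W_J$ with

$$\mathbb E\big[E_J(\lambda u,\bar w_J)\,\big|\,\lambda_J=\lambda\big]\le\tfrac1{32}\big(A_J(\lambda u)+2e_J(\lambda u)\big)+2\delta|J|. \tag{3.4}$$

Let $r=\lambda u_a$. If $J$ has no lower variable, take the point computed for $r$ in Step 2. Otherwise, put
$$\phi(t)=\phi_J(r,t),\qquad\psi(t)=\phi(t)-e_J(r,t).$$
The function $\psi(t)+E_J(r,t,w_J)$ is the minimum of $f$ with $y_a=r$, $y_c=t$ and $w_J$ prescribed, and with the other pieces restricted as in (2.1). It is therefore jointly convex in $(t,w_J)$ and $1$-Lipschitz in $t$. Minimizing it over $W_J$ gives $\phi$, and minimizing it over $\Omega_J$ gives $\psi$. So both are convex and $1$-Lipschitz. Condition (3.2) holds by Step 1, and for $\sigma=\pm1$ by the Lipschitz property.

Apply Lemma 3.1 at $t=\lambda u_c$. Let $w^\pm$ be the points computed in Step 2 for $(r,t^\pm)$, and put $\bar w_J=pw^-+(1-p)w^+$. By joint convexity,
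$$E_J(r,t,\bar w_J)\le p\psi(t^-)+(1-p)\psi(t^+)-\psi(t)+pE_J(r,t^-,w^-)+(1-p)E_J(r,t^+,w^+).$$
The numbers $p$ and $t^\pm$ are determined before the recursive calls. Hence the last two terms together have conditional expectation at most $\delta|J|$. Since $|J|\ge1$, this proves (3.4).

*Combining the pieces.* Since $0\in W_J$, the point $(\theta/\lambda_J)\bar w_J$ belongs to the updated $W_J$. By (3.1),

$$\mathbb E\tilde F_{j+1}(\theta u)\le F(\theta u)+\sum_J\mathbb E\,E_J\big(\theta u,(\theta/\lambda_J)\bar w_J\big). \tag{3.5}$$

The right side depends only on the distributions of the individual pairs $(\lambda_J,\bar w_J)$, so we may evaluate it under another joint distribution. Draw a single $\lambda$ distributed as $\theta^\xi$. Then, for every $J$, draw $w'_J$ from the conditional distribution of $\bar w_J$ given $\lambda_J=\lambda$. Each pair $(\lambda,w'_J)$ is distributed as $(\lambda_J,\bar w_J)$. Therefore the right side of (3.5) equals $\mathbb Ef(\theta u,(\theta/\lambda)w')$.

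The point $(\theta u,(\theta/\lambda)w')$ lies on the segment from $0$ to $(\lambda u,w')$. Convexity, (3.1) and (3.3) give
$$f\Big(\theta u,\frac\theta\lambda w'\Big)\le\Big(1-\frac\theta\lambda\Big)\Gamma+\frac\theta\lambda f(\lambda u,w')\le(1-\theta^{j+1})\Gamma+\delta n+\sum_JE_J(\lambda u,w'_J).$$
We take expectations and use (3.4), Lemma 3.2 and the inequality $\tilde F_j(\lambda u)\le\tilde F_j(u)+\Gamma$. Since $3/32<1/10$, we obtain
$$\mathbb E\tilde F_{j+1}(\theta u)\le\tfrac18\Gamma+\tfrac1{10}\big(\tilde F_j(u)+\Gamma\big)+3\delta n .$$

Now remove the conditioning and put $V_j=\mathbb E\tilde F_j(\theta^jy^\circ)$. Then $V_0\le n$ and $V_{j+1}\le\frac1{10}V_j+\frac9{40}\Gamma+3\delta n$. It follows that
$$V_M\le10^{-M}n+\tfrac14\Gamma+\tfrac{10}3\delta n\le\tfrac14\Gamma+5\delta n .$$
Step 3 gives $f(z^+)\le\tilde F_M(\theta^My^\circ)+\delta$, and the lemma follows. □

Induction on the level now gives the accuracy of the method.

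**Theorem 3.4** *Let Assumption A hold with $L=R=1$, and let every connected component have at most $B^\ell$ variables. Then the output $x$ of TND$(\ell,\tau)$ satisfies $\mathbb Ef(x)-f^*\le\tau n$.*

*Proof* Errors add over components, so it suffices to consider one component. The case $\ell=0$ is Lemma 2.2. For $\ell\ge1$, the induction hypothesis is the hypothesis of Lemma 3.3. After $M$ outer iterations the expected error is at most
$$4^{-M}n+\tfrac43\cdot6\delta n\le9\delta n=\tau n.\qquad\square$$

We now drop the normalization and state the main result.

**Theorem 3.5** *Let Assumption A hold, with $n\ge2$ and $b\le n$. Let $0<\varepsilon\le LR$ and $\Lambda=\log_2(2nLR/\varepsilon)$. For every integer $h$ with $1\le h\le\Lambda$, the TND method finds $x\in\Omega$ with $\mathbb Ef(x)-f^*\le\varepsilon$ using at most*
$$b^3n^{3/h}(C\Lambda)^{6h+11}\ \text{ evaluations of }g\qquad\text{and}\qquad b^5n^{1+5/h}(C\Lambda)^{6h+21}\ \text{ other operations.}$$
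*For a suitable $h$, these numbers are at most*
$$b^3\Lambda^{17}e^{O(\sqrt{\log n\,\log\Lambda})}\qquad\text{and}\qquad n\,b^5\Lambda^{27}e^{O(\sqrt{\log n\,\log\Lambda})}.$$

*Proof* Scale the variables by $R$ and the function by $LR$. Run TND$(h,\tau)$ with $B=\lceil n^{1/h}\rceil$ and $\tau=\varepsilon/(nLR)$. Theorem 3.4 gives the accuracy and Lemma 2.3 gives the cost. For the last statement take $h=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$, which is at most $\Lambda$. □

The cost bounds hold for every outcome of the random numbers. By Markov's inequality, replacing $\varepsilon$ by $\beta\varepsilon$ gives error at most $\varepsilon$ with probability at least $1-\beta$.

Next we consider unconstrained tridiagonal problems that satisfy a global form of the error bound in [12, 13]. Singular and nonisolated solutions are allowed. Adding a regularization term then removes the dimension from the gradient count.

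**Theorem 3.6** *Let $f(x)=\sum_{i<n}f_i(x_i,x_{i+1})$ be convex and differentiable on $R^n$, with a nonempty solution set $X$. Suppose that, for known $L_1,\nu>0$ and all $x,x'$,*
$$\|g(x)-g(x')\|\le L_1\|x-x'\|,\qquad\|g(x)\|\ge\nu\,\mathrm{dist}(x,X).$$
*Put $\kappa=\max\{3,L_1/\nu\}$. From any $x_0$, using only values of $g$, one can generate random iterates with*
$$\mathbb Ef(x_k)-f^*\le2^{-k}\big(f(x_0)-f^*\big).$$
*Each iteration uses $e^{O(\sqrt{\log\kappa\,\log\log\kappa})}$ evaluations of $g$, independently of $n$.*

*Proof* Put $m=\lceil8\kappa^2\rceil$ and $\mu=L_1/m$. Let $z$ be the current iterate, $\Gamma=f(z)-f^*$, and $z+u$ the projection of $z$ on $X$. The Lipschitz condition gives $\|g(z)\|^2\le2L_1\Gamma$. Together with the error bound, this gives $\frac{L_1}2\|u\|^2\le\kappa^2\Gamma$.

Choose a residue class $T$ of indices modulo $m$ uniformly at random, and consider

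$$\min\Big\{f(z+d)+\frac\mu2\|d\|^2:\ d_T=0\Big\}. \tag{3.6}$$

Take for $d$ the vector $u$ with its entries in $T$ set to zero. Since $g(z+u)=0$, the optimal value of (3.6) is at most $f^*+\frac{L_1}2\|u_T\|^2+\frac\mu2\|u\|^2$. Its expectation is at most $f^*+L_1\|u\|^2/m\le f^*+\Gamma/4$.

Problem (3.6) splits into independent segments $J$ with fewer than $m$ variables. Put $q_J=\|g_J(z)\|$. By strong convexity, the solution satisfies $\|d_J\|\le q_J/\mu$. If $q_J=0$, set $d_J=0$. Otherwise apply Theorem 3.5, with $m$ as the bound on the dimension, on the box $\|d_J\|_\infty\le q_J/\mu$ and with accuracy $q_J^2/(8L_1)$.

On this box the partial derivatives are bounded by $3m^{3/2}q_J$. So the ratio $LR/\varepsilon$ equals $48m^{5/2}$ for every segment, and $\Lambda=O(\log\kappa)$. All segments share their gradient evaluations, which gives the stated cost. Their expected errors add up to at most $\|g(z)\|^2/(8L_1)\le\Gamma/4$. Hence the computed step satisfies $\mathbb Ef(z+d)-f^*\le\Gamma/2$. □

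Finally, a few arbitrary rows and columns in the Hessian can be allowed. This covers periodic and bordered tridiagonal patterns.

**Theorem 3.7** *Let Assumption A(i) and (iii) hold, and let $g$ be $(L/R)$-Lipschitz on $\Omega$. Suppose that Assumption A(ii) holds, with one known family $\mathcal I$, whenever $k\ge1$ given variables are fixed. Then expected error $\varepsilon\le LR$ can be reached within $O(k^2\Lambda^2)$ times the number of evaluations in Theorem 3.5, with a larger constant $C$.*

*Proof* Write $x=(v,w)$, where $v$ contains the $k$ variables, and let $\Phi(v)=\min_wf(v,w)$. After scaling, apply Lemma 2.2 to $\Phi$ with accuracy $\varepsilon/2$. It makes at most $T=O(k^2\Lambda^2)$ queries. Put $H=nLR$ and $\varepsilon_1=\varepsilon^2/(9T^2H)$.

To answer a query at $v$, compute $w$ with expected error $\varepsilon_1$ by Theorem 3.5 and return $g_v(v,w)$. By convexity, this answer is admissible in Lemma 2.2 with
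$$\gamma=\max_{w'}g_w(v,w)^T(w-w').$$
Moving a fraction $s\in(0,1]$ of the way to the maximizing $w'$ shows that $f(v,w)-\Phi(v)\ge s\gamma-s^2H/2$. With $s=\sqrt{\varepsilon_1/H}$ we get $\mathbb E\gamma\le\frac32\sqrt{\varepsilon_1H}=\varepsilon/(2T)$. The total expected error is therefore at most $\varepsilon$. The cost bound follows from $\log(2nLR/\varepsilon_1)=O(\Lambda)$. □

## 4 Test problems and limitations

Six of the seven test problems in [13] have the structure in Assumption A(ii). Problems 1–4 and 7 are tridiagonal. The Hessian graph of Problem 5 is a chain of triangles joined at single vertices, followed by one edge, so $b=3$.

Problem 5 also shows why it is useful to avoid an error bound. Its only solution is $0$. At $x=t(10,-1,0,\dots,0)$ all its quadratic terms vanish, and $\|g(x)\|=O(|t|^3)$. The local error bound asserted for it in [13] therefore fails, whereas Theorem 3.5 applies.

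Problem 6, the chained Powell singular function, is not covered. Its chain can be cut only by fixing at least two variables. Our argument handles one upper variable by scaling and one lower variable by interpolation, and we have not been able to extend it to wider separators.

The results are asymptotic bounds for a randomized method in exact arithmetic. The powers of $\Lambda$ are large and we report no numerical experiments, so we claim no advantage over the method of [13] at the dimensions tested there.

## References

1. Curtis, A.R., Powell, M.J.D., Reid, J.K.: On the estimation of sparse Jacobian matrices. J. Inst. Math. Appl. **13**, 117–119 (1974)
2. Dantzig, G.B., Wolfe, P.: Decomposition principle for linear programs. Oper. Res. **8**, 101–111 (1960)
3. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
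4. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365 (2020)
5. George, A.: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. **10**, 345–363 (1973)
6. Griewank, A., Toint, Ph.L.: Partitioned variable metric updates for large structured optimization problems. Numer. Math. **39**, 119–137 (1982)
7. Halman, N., Klabjan, D., Mostagir, M., Orlin, J., Simchi-Levi, D.: A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. Math. Oper. Res. **34**, 674–685 (2009)
8. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**, 130–136 (1985)
9. Jiang, H., Lee, Y.T., Song, Z., Wong, S.C.: An improved cutting plane method for convex optimization, convex-concave games, and its applications. In: Proceedings of the 52nd ACM Symposium on Theory of Computing (2020)
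10. Kolmogorov, V., Pock, T., Rolinek, M.: Total variation on a tree. SIAM J. Imaging Sci. **9**, 605–636 (2016)
11. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
12. Li, D.H., Fukushima, M., Qi, L., Yamashita, N.: Regularized Newton methods for convex minimization problems with singular solutions. Comput. Optim. Appl. **28**, 131–147 (2004)
13. Li, Y.J., Li, D.H.: Truncated regularized Newton method for convex minimizations. Comput. Optim. Appl. **43**, 119–131 (2009)
14. Mishchenko, K.: Regularized Newton method with global $O(1/k^2)$ convergence. SIAM J. Optim. **33**, 1440–1462 (2023)
15. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
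17. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer Academic, Boston (2004)
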